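\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\bar u}

\begin{document}
\begin{center}
{\Large\bf Sharp Control Thresholds for Eradication Just Above the
Saddle--Node Bifurcation of an Arboviral Model with Slow Host Renewal\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\small\centerline{\bf Abstract}
We consider the arboviral model with five controls of Abboubakar, Kamgang and
Tieudjo. In the presence of a backward bifurcation, its endemic equilibria exist
until $\R_0$ is brought below a saddle--node value $\R_{sn}<1$. We determine how
far this requirement can be weakened by timing the controls, when
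$\eps^2=2\log(\R_0/\R_{sn})$ and the host renewal rate $\mu$ are small. We assume
that the disease--induced death rate exceeds the recovery rate, as a backward
bifurcation requires, and that treatment does not prolong infection. The system
starts at the upper endemic equilibrium, and each effort is bounded by $\ub$ (the
vaccination rate by $\mu\ub$). Constant controls fail unless $\ub$ is at least of
order $\eps^2$. We prove that, as $\eps\to0$ and $\mu/\eps\to0$, the least bound
which permits eradication has the smaller order $\eps^3+\sqrt{\mu\eps^3}$, and we
find its exact asymptotic value. The lower bound holds for all measurable
controls. It is matched by an on--off control of finite duration, which succeeds
although permanent maximal effort fails. If $\mu/\eps$ stays bounded away from
zero, every successful control needs $\ub$ at least of order $\eps^2$.\par}

\section{Introduction}

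The control of arboviral diseases rests on vaccination, protection against bites,
treatment, and the killing of adult or immature vectors. Each of these efforts is
limited in practice. It is therefore useful to know how strong they must be to
remove an established infection.

For host--vector models with standard incidence and disease--induced death, the
usual answer is read from a bifurcation diagram. Endemic equilibria may exist
when the basic reproduction number $\R_0$ is less than one, and they disappear
only at a smaller value $\R_{sn}$. This phenomenon has been studied for dengue by
Garba et {\it al.}~\cite{GGA}, and for West Nile virus by Jiang et
{\it al.}~\cite{JQWZ} and Blayneh et {\it al.}~\cite{BGLC}.

In~\cite{AKT15}, Abboubakar, Kamgang and Tieudjo give a sufficient condition for
extinction in a model with aquatic vector stages, and simulate pulsed controls.
In~\cite{AKT}, which is the starting point of the present work, they compute the
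saddle--node threshold and present it as the level below which $\R_0$ should be
brought for eradication. They also introduce five time dependent controls and
apply Pontryagin's principle. The threshold concerns constant parameters, and
they do not examine whether time dependent controls have to reach it.

Several works show that timing matters in related problems. Khasin, Dykman and
Meerson~\cite{KDM} find that resonant vaccination pulses accelerate extinction by
demographic noise. Nadin, Nahmani and Vauchelet~\cite{NNV} determine the best
time for a mosquito release in a periodic bistable equation. Recently, Schaberger
et {\it al.}~\cite{SABGD} use the bifurcation structure of a tuberculosis model
to design control paths, which they test numerically. In control theory,
controllability near bifurcation points is studied in dimension one by Colonius
and Kliemann~\cite{CK}, and near a Takens--Bogdanov point by
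H\"ackl~\cite{Hackl}. Closest to our method is the work of Akhmetzhanov, Melikyan
and Fradkov~\cite{AMF} on escape from a potential well with friction. They prove
that the speed--gradient control, which pushes along the velocity, is optimal for
escape, and they estimate the critical force for the Duffing and Helmholtz
oscillators at small friction.

To our knowledge, the least control amplitude which eradicates the disease above
the saddle--node threshold has not been determined for a host--vector model. We
find it asymptotically for the ten--dimensional model of~\cite{AKT}, under
assumption \eqref{ass} below and starting from the upper endemic equilibrium. The
result holds when $\eps^2=2\log(\R_0/\R_{sn})$ tends to zero and the host renewal
rate is $\mu=o(\eps)$. Its simplest case is $\mu=o(\eps^3)$. If $\R_{\rm full}$
denotes the reproduction number under full protection, treatment and vector
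control, the critical strength is then given by
\begin{equation}\label{law}
\log\frac{\R_0}{\R_{\rm full}}\ \sim\
2K\left(\frac23\log\frac{\R_0}{\R_{sn}}\right)^{3/2},
\end{equation}
with an explicit constant $K$. Thus the controls need to cover only a vanishing
fraction of the distance to the threshold. We also prove that, for small $\eps$
and $\mu$, this unbounded gain occurs only if $\mu=o(\eps)$.

The proof reduces the model to an oscillator in a cubic well, with a nonlinear
friction which becomes one--sided as $\mu/\eps^3\to0$. Pumping the energy of an
oscillator is a classical idea~\cite{AMF,AF}. So are averaging~\cite{GH} and the
logarithmic energy of Lotka--Volterra or Toda type which we use~\cite{OP}. Our
contribution is a reduction which is uniform over all admissible controls, and
the matching bounds for eradication which we derive from it.

Section~\ref{sec2} recalls the model and its equilibria. Section~\ref{sec3}
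states the control thresholds, and Section~\ref{sec4} gives their consequences
for efficiency and cost. The proofs of the theorems are in the appendices, after
the conclusion.

\section{The model and its analysis}\label{sec2}

We measure all populations in units of the disease--free host population, so that
the recruitment and natural mortality rates of hosts have the same value $\mu$.
Hosts are susceptible, exposed, infectious or immune ($S_h,E_h,I_h,R_h$), with
total $N_h$. Adult vectors are susceptible, exposed or infectious
($S_v,E_v,I_v$), with total $N_v$. The aquatic stages are eggs, larvae and pupae
($E,L,P$). The controls $u_1,\dots,u_5$ represent vaccination, individual
protection, treatment, adulticide and larvicide. The model of~\cite{AKT} is
\begin{equation}\label{model}
\left\{\begin{aligned}
\dot S_h&=\mu-[(1-\alpha_1u_2)\lambda_h+\mu+u_1]S_h+\omega u_1R_h,\\
\dot E_h&=(1-\alpha_1u_2)\lambda_hS_h-(\mu+\gamma_h)E_h,\\
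\dot I_h&=\gamma_hE_h-[\mu+(1-\alpha_2u_3)\delta+\sigma+\alpha_2u_3]I_h,\\
\dot R_h&=(\sigma+\alpha_2u_3)I_h+u_1S_h-(\mu+\omega u_1)R_h,\\
\dot S_v&=\theta P-(1-\alpha_1u_2)\lambda_vS_v-(\mu_v+c_mu_4)S_v,\\
\dot E_v&=(1-\alpha_1u_2)\lambda_vS_v-(\mu_v+\gamma_v+c_mu_4)E_v,\\
\dot I_v&=\gamma_vE_v-(\mu_v+c_mu_4)I_v,\\
\dot E&=\mu_b(1-E/\Gamma_E)N_v-(s+\mu_E+\eta_1u_5)E,\\
\dot L&=sE(1-L/\Gamma_L)-(l+\mu_L+\eta_2u_5)L,\\
\dot P&=lL-(\theta+\mu_P)P,
\end{aligned}\right.
\end{equation}
where $\lambda_h=a\beta_{hv}(\eta_vE_v+I_v)/N_h$ and
$\lambda_v=a\beta_{vh}(\eta_hE_h+I_h)/N_h$. Here $\delta$ is the disease--induced
death rate and $\sigma$ is the recovery rate. We take
$\eta_h,\eta_v,\alpha_1,\alpha_2\in[0,1]$ and $\omega,c_m,\eta_1,\eta_2\ge0$; the
other parameters are positive. We write $y=(E_h,I_h,E_v,I_v)^{\top}$ and, as
in~\cite{AKT},
\[
k_3=\mu+\gamma_h,\qquad k_4=\mu+\delta+\sigma,\qquad k_9=\mu_v+\gamma_v .
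\]

\subsection{Basic properties and equilibria}

Throughout the paper we assume
\begin{equation}\label{ass}
\mathcal N:=\frac{\mu_b\theta ls}{(s+\mu_E)(l+\mu_L)(\theta+\mu_P)\mu_v}>1,
\qquad 0<\sigma<\delta\le1 .
\end{equation}
The first condition gives a positive equilibrium of the uncontrolled system for
$(N_v,E,L,P)$, whose first component we denote by $N_v^0$. The condition
$\delta\le1$, in the time unit of \eqref{model}, ensures that treatment does not
lengthen the infectious period. The basic reproduction number is given by
$\R_0^2=a^2\beta_{hv}\beta_{vh}N_v^0\,\mathcal G(0)$, where
\[
\mathcal G(\lambda)=\frac1{k_3+\lambda}\Big(\eta_h+\frac{\gamma_h}{k_4+\lambda}\Big)
\frac1{k_9+\lambda}\Big(\eta_v+\frac{\gamma_v}{\mu_v+\lambda}\Big).
\]

Let $u=0$ and $x=1-S_h$, and put
\[
p_\mu=\frac{\delta\gamma_h}{k_3k_4},\qquad
q_\mu=\frac{a\beta_{vh}\mu(\gamma_h+\eta_hk_4)}{k_3k_4\mu_v}.
\]
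At an endemic equilibrium we have
\begin{equation}\label{ye}
\begin{gathered}
E_h=\frac{\mu x}{k_3},\quad I_h=\frac{\gamma_hE_h}{k_4},\quad N_h=1-p_\mu x,\quad
\lambda_v=\frac{\mu_vq_\mu x}{N_h},\\
S_v=\frac{\mu_vN_v^0}{\mu_v+\lambda_v},\quad E_v=\frac{\lambda_vS_v}{k_9},\quad
I_v=\frac{\gamma_vE_v}{\mu_v}.
\end{gathered}
\end{equation}
For any $x\in[0,1)$, we denote by $y^e(x)$ the vector $y$ defined by these
formulas. The remaining equilibrium equation $\lambda_hS_h=\mu x$ reads
\begin{equation}\label{Phi}
\R_0^2=\Phi(x):=\frac{(1-p_\mu x)(1-p_\mu x+q_\mu x)}{1-x}.
\end{equation}

\subsection{Bifurcation threshold}

The function $\Phi$ is the sum of an affine function and a positive multiple of
$1/(1-x)$, so $\Phi''>0$. Since $\Phi(0)=1$ and $\Phi'(0)=1-2p_\mu+q_\mu$, a
backward bifurcation is possible only if $\delta>\sigma$. Set
\[
k=\delta+\sigma,\qquad p=\frac\delta k,\qquad x_*=1-\frac\sigma\delta,\qquad
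b=\frac{px_*}{1-px_*}=\frac{\delta-\sigma}{2\sigma}.
\]
For small $\mu$, the minimum of $\Phi$ is attained at a point
$x_{sn}=x_*+O(\mu)$. It equals $\R_{sn}^2$, where
\[
\R_{sn}=\sqrt{p_\mu(1-p_\mu+q_\mu)}+\sqrt{(1-p_\mu)(p_\mu-q_\mu)}<1 .
\]
For $\mu=0$, we have $1-px_*=2(1-p)$ and $x_*^2(\log\Phi)''(x_*)=2b^2$.

\begin{remark}
With $x=\lambda_h/(\mu+\lambda_h)$, equation \eqref{Phi} is the quadratic
equation of \cite[Appendix~C]{AKT}, and $\R_{sn}$ is the threshold called
$\R_{2b}$ there. The formula printed for $\R_{2b}$ contains an additional factor
$k_9^{-1/2}$, which does not arise from that quadratic.
\end{remark}

From now on, all parameters other than $\mu$ and $\beta_{hv}$ are fixed. We
choose $\beta_{hv}$ so that
\[
\R_0^2=\R_{sn}^2\,e^{\eps^2},\qquad \eps>0 .
\]
For small $\eps$ and $\mu$, equation \eqref{Phi} has two roots in $(0,1)$. The
larger one defines the \emph{upper endemic equilibrium} $\mathcal E^*$. All
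solutions considered below start at $\mathcal E^*$ at time $0$.

\section{Thresholds for bounded controls}\label{sec3}

For $0\le\ub\le1$, let $\mathcal U(\ub)$ be the set of measurable controls on
$[0,\infty)$ such that
\[
0\le u_1\le\mu\ub,\qquad 0\le u_i\le\ub\quad(i=2,\dots,5).
\]
The factor $\mu$ puts vaccination on the same footing as the other efforts.
Indeed, a constant $u_1$ multiplies $\R_0^2$ by
$(\mu+\omega u_1)/(\mu+u_1+\omega u_1)$, so that each of the five controls
changes $\log\R_0$ by $O(\ub)$. We say that the control is \emph{on} when
$u=(0,\ub,\ub,\ub,\ub)$, and \emph{off} when $u=0$.

A control \emph{eradicates} the disease if $y(t)\to0$ as $t\to\infty$. The
disease \emph{persists} for a set of controls if $I_h(t)$ has a positive lower
bound, valid for all $t\ge0$ and all controls in the set. We wish to determine
\[
\ub_*=\inf\{\ub:\ \text{some }u\in\mathcal U(\ub)\text{ eradicates the disease}\},
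\qquad \inf\emptyset=+\infty .
\]

\subsection{The threshold quantities}

First we introduce
\begin{gather*}
T_I=\frac{\gamma_h}{k(\gamma_h+\eta_hk)},\qquad
T_v=\frac1{k_9}+\frac{\gamma_v}{\mu_v(\gamma_v+\eta_v\mu_v)},\qquad
T=\frac1{\gamma_h}+T_I+T_v,\\
K=\frac1b+\frac1T\left[T_v+\frac2{\gamma_h}+\frac2k
+\frac{a\beta_{vh}(\gamma_h+\eta_hk)}{\gamma_h\delta\mu_v}\right],\\
\kappa=2\alpha_1+\alpha_2(1-\delta)T_I+c_mT_v
-\frac{d}{d\ub}\log N_v^{\ub}\Big|_{\ub=0},
\end{gather*}
where $N_v^{\ub}$ is the equilibrium number of adult vectors when the control is
on. The number $T$ is the mean generation time $-\mathcal G'(0)/\mathcal G(0)$ at
$\mu=0$. The number $\kappa$ measures the efficacy of the controls: the
reproduction number $\R_{\rm full}$ with the control on satisfies
\begin{equation}\label{full}
2\log(\R_0/\R_{\rm full})=\kappa\ub\,(1+O(\ub+\mu)).
\end{equation}
The four contributions to $\kappa$ are nonnegative. We assume $\kappa>0$, which
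holds for instance if $\alpha_1>0$. Any of $u_2,\dots,u_5$ can be excluded by
setting its efficacy to zero, provided that $\kappa$ remains positive.

Next, for $m>0$, let $w=W_m(Q)$ be defined by
\begin{equation}\label{W}
w-m\log(1+w/m)=Q^2/2,\qquad \operatorname{sign}w=\operatorname{sign}Q,
\end{equation}
and let $W_0(Q)=\max(Q,0)^2/2$.

\begin{lemma}\label{lemW}
For $m>0$, $W_m$ is a smooth increasing bijection from $\mathbb R$ onto
$(-m,\infty)$, with $W_m'(0)=\sqrt m$. Moreover:
\begin{itemize}
\item[(i)] $0<W_m'(Q)\le\sqrt m+|Q|$ and $0<mQ/W_m(Q)\le\sqrt m+|Q|$;
\item[(ii)] $W_m(Q)\ge\max(Q^2/2,\sqrt m\,Q)$ for $Q\ge0$;
\item[(iii)] $|W_m(Q)-W_0(Q)|\le\sqrt m\,|Q|$ for all $Q$, and
$W_m(Q)=\sqrt m\,Q+O(Q^2)$ for $|Q|\le\sqrt m$.
\end{itemize}
\end{lemma}

\begin{proof}
The left side of \eqref{W} equals $\int_0^wt\,dt/(m+t)$. It is strictly convex,
has a nondegenerate minimum at $0$, and tends to infinity at both ends of
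$(-m,\infty)$. This gives the first assertion and $W_m'>0$. Put $Z=mQ/w$, so that
$W_m'=Q+Z$. For $w>0$, the integral is at most $\min(w,w^2/(2m))$, which gives
(ii) and $Z\le\sqrt m$. For $w<0$, it is at most $w^2/(2(m+w))$. This gives
$Z^2\le m+|Q|Z$, hence $Z\le\sqrt m+|Q|$. In both cases
$0\le W_m'-\max(Q,0)\le\sqrt m$, and (i) and the first part of (iii) follow. The
second part follows from $W_m(Q)=mW_1(Q/\sqrt m)$.
\end{proof}

Let $V_0(\xi)=\xi^3/3-\xi+2/3$. This potential has the local minimum $0$ at
$\xi=1$ and the local maximum $4/3$ at $\xi=-1$. For $0<h\le4/3$, the closed curve
\[
\mathcal C_h=\{(\xi,Q):\ Q^2/2+V_0(\xi)=h,\ \xi\ge-1\}
\]
is oriented clockwise, and $\mathcal L(h)$ denotes the length of its projection
on the $\xi$--axis. We define
\begin{equation}\label{Psi}
\Psi(m)=\sup_{0<h<4/3}\frac1{\mathcal L(h)}\oint_{\mathcal C_h}W_m(Q)\,d\xi,
\qquad
U=\frac K\kappa\,\eps^3\,\Psi\Big(\frac{bT\mu}{\eps^3}\Big).
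\end{equation}
The quotient in \eqref{Psi} is the mean value, with respect to $\xi$, of
$W_m(Q)-W_m(-Q)$ on the upper half of $\mathcal C_h$. By Lemma~\ref{lemW},
$\Psi(m)$ lies between two positive multiples of $1+\sqrt m$. Hence $U$ has the
order $\eps^3+\sqrt{\mu\eps^3}$.

\subsection{Characterization of the least effort}

Our main result is the following.

\begin{theorem}\label{th1}
Assume \eqref{ass} and $\kappa>0$, and let the solution start at $\mathcal E^*$.
For each $\iota\in(0,1)$, there is $\eps_0>0$ such that the following holds
whenever $0<\eps\le\eps_0$ and $0<\mu\le\eps_0\eps$.
\begin{itemize}
\item[(i)] If $\ub=(1-\iota)U$, the disease persists for the whole set
$\mathcal U(\ub)$.
\item[(ii)] If $\ub=(1+\iota)U$, there is a control in $\mathcal U(\ub)$ for
which $y(t)\to0$ exponentially. This control is always either on or off, switches
finitely many times, and is off after a finite time.
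\end{itemize}
In particular, $\ub_*/U\to1$ as $\eps\to0$ and $\mu/\eps\to0$.
\end{theorem}
\begin{proof}
See Appendices~\ref{appA} and~\ref{appB}.
\end{proof}

Roughly speaking, the control in (ii) is on while the number of susceptible hosts
increases, and off while it decreases. This amplifies the recurrent outbreaks.
Eventually an outbreak is followed by a trough so deep that the host population
recovers before the infection does. The bites are then shared among too many
hosts for transmission to resume.

The next result shows that the time dependence of the control and the condition
$\mu=o(\eps)$ are both needed for an unbounded gain.

\begin{theorem}\label{th2}
Assume \eqref{ass}, and let the solution start at $\mathcal E^*$.
\begin{itemize}
\item[(i)] For each $C_0>0$, there are $c_0,\eps_0>0$ such that the disease
persists for $\mathcal U(c_0\eps^2)$ whenever $0<\eps,\mu\le\eps_0$ and
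$\eps\le C_0\mu$.
\item[(ii)] There are $c_0,\eps_0>0$ such that the disease persists for the
constant controls in $\mathcal U(c_0\eps^2)$ whenever $0<\eps,\mu\le\eps_0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\section{Consequences and discussion}\label{sec4}

In this section we keep the assumptions \eqref{ass} and $\kappa>0$, and the
initial state $\mathcal E^*$.

\subsection{Efficiency analysis}

\begin{corollary}\label{cor1}
Along any sequence of positive parameters $(\eps,\mu)\to(0,0)$, we have
$\ub_*/\eps^2\to0$ if and only if $\mu/\eps\to0$. Furthermore,
\[
\ub_*\sim\begin{cases}
\dfrac{4K}{3\sqrt3\,\kappa}\,\eps^3&\text{if }\mu/\eps^3\to0,\\[3mm]
\dfrac{C_\infty K}{\kappa}\sqrt{bT\mu\eps^3}
&\text{if }\mu/\eps^3\to\infty\text{ and }\mu/\eps\to0,
\end{cases}
\]
where $C_\infty=\sup_h\mathcal L(h)^{-1}\oint_{\mathcal C_h}Q\,d\xi$.
\end{corollary}

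\begin{proof}
The equivalence follows from Theorem~\ref{th1} and Theorem~\ref{th2}(i). By
Lemma~\ref{lemW}(iii), $\Psi(m)\to\Psi(0)$ as $m\to0$, and
$\Psi(m)/\sqrt m\to C_\infty$ as $m\to\infty$. It remains to compute $\Psi(0)$.

Write the projection of $\mathcal C_h$ as $[\xi_0-d,\xi_0+d]$. The equality
$V_0(\xi_0-d)=V_0(\xi_0+d)$ gives $d^2=3(1-\xi_0^2)$, and $\xi_0$ runs through
$(1/2,1)$ as $h$ runs through $(0,4/3)$. We have $h=V_0(\xi_0)+\xi_0d^2$, while
the mean value of $V_0$ on the interval is $V_0(\xi_0)+\xi_0d^2/3$. For $m=0$,
the quotient in \eqref{Psi} is the mean value of $h-V_0$, which is therefore
$2\xi_0(1-\xi_0^2)$. Its maximum is $4/(3\sqrt3)$, attained at $\xi_0=1/\sqrt3$.
\end{proof}

Together with \eqref{full}, the first case gives \eqref{law}. Note that in this
case the decisive curve is not the separatrix, which has $\xi_0=1/2$ and gives
the smaller value $3/4$.

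\subsection{Cost analysis}

Consider the objective function of~\cite{AKT} with zero weights on the vector
populations,
\[
J(u)=\int_0^{t_f}\Big[D_1I_h+\sum_{i=1}^5B_iu_i^2\Big]dt,\qquad D_1,B_i>0 .
\]

\begin{corollary}
Fix $\iota\in(0,1)$, and let $\eps$ and $\mu/\eps$ be small enough. As
$t_f\to\infty$, the infimum of $J$ over $\mathcal U((1-\iota)U)$ grows linearly,
while its infimum over $\mathcal U((1+\iota)U)$ stays bounded. Its infimum over
the constant controls in $\mathcal U((1+\iota)U)$, which include permanent
maximal effort, grows linearly.
\end{corollary}

\begin{proof}
Persistence gives a linear lower bound for $J$, and $I_h\le1$ gives a linear
upper bound. The control of Theorem~\ref{th1}(ii) has a finite cost on
$[0,\infty)$. Since $U=o(\eps^2)$, Theorem~\ref{th2}(ii) applies to the constant
controls.
\end{proof}

\section{Conclusion}

We have determined how far timing can weaken the saddle--node criterion
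of~\cite{AKT}, near the bifurcation, for slowly renewed hosts and from the upper
endemic equilibrium. If $\mu=o(\eps)$, the least effort is asymptotic to the
quantity $U$ of \eqref{Psi}, and it is negligible compared with what a constant
control would need. If $\mu/\eps$ is bounded below, no timing lowers the effort
beneath the order $\eps^2$.

These results are asymptotic, and we have not estimated the size of $\eps_0$. The
condition $\delta>\sigma$ holds in the example used in~\cite{AKT} to illustrate
the backward bifurcation, but not for its baseline dengue parameters. The results
are thus more relevant to highly lethal infections of animal hosts. Finally, the
successful control enlarges outbreaks before it ends them. It describes the limit
of what bounded efforts can achieve in the deterministic model, and is not a
recommendation for public health.

\appendix
\section{Reduction to a perturbed oscillator}\label{appA}

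In the appendices, $\eps$, $\mu$ and $\ub$ are small. The positive constants
$c,C$ and those implied by $O(\cdot)$ do not depend on $\eps$, $\mu$, $\ub$, the
time, or the control $u\in\mathcal U(\ub)$. Differential relations hold almost
everywhere. Solutions are nonnegative and satisfy $N_h\le1$, so $x\ge0$.

\subsection{The effect of the controls}

Define
\[
g=2\alpha_1u_2+\alpha_2(1-\delta)T_Iu_3+c_mT_vu_4+1-\frac{N_v}{N_v^0},
\qquad \zeta=\frac\delta\sigma R_h-(1-N_h).
\]

\begin{lemma}\label{lemg}
There is a number $\bar g=\kappa\ub+O(\ub^2)$ such that $0\le g(t)\le\bar g$. On
an interval which starts at $t_0$ and on which $u$ is constant,
\[
g(t)=g_u+O\big(\ub e^{-c(t-t_0)}\big),
\]
where $g_u\in[0,\bar g]$ is constant, $g_{\rm off}=0$ and $g_{\rm on}=\bar g$.
Moreover, $\zeta(0)=0$, $\zeta=O(\ub)$ and $\dot\zeta=O(\ub(I_h+\mu))$.
\end{lemma}

\begin{proof}
The vector $X=(N_v,E,L,P)$ satisfies a closed system. On the invariant set
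$E\le\Gamma_E$, $L\le\Gamma_L$, this system is cooperative and nonincreasing in
$u$. Its Jacobian $\mathcal J$ at the positive uncontrolled equilibrium $X^0$ is
an irreducible Metzler matrix, and
\[
\mathcal JX^0=-(0,\ \mu_bN_vE/\Gamma_E,\ sEL/\Gamma_L,\ 0)^\top .
\]
Multiplying by a positive left Perron vector shows that $\mathcal J$ is Hurwitz.
Hence $-\mathcal J^{-1}$ has positive entries. By the implicit function theorem,
each constant $u$ gives an equilibrium $X^u=X^0+O(\ub)$, and $X^{\rm on}\le X^0$.
The comparison principle for cooperative systems~\cite{Smith} gives
$X^{\rm on}\le X(t)\le X^0$ for every control. A quadratic Lyapunov function for
$\mathcal J$ gives uniform exponential convergence to $X^u$ while $u$ is
constant. This proves the assertions on $g$.

From \eqref{model}, we have $\zeta(0)=0$ and
\[
\dot\zeta=-\mu\zeta+\frac\delta\sigma
\big[\alpha_2(1+\sigma)u_3I_h+u_1(S_h-\omega R_h)\big].
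\]
The equation $\dot N_h=\mu(1-N_h)-(1-\alpha_2u_3)\delta I_h$ gives
$\int_0^te^{-\mu(t-t')}I_h(t')\,dt'\le2/\delta$ for $\ub\le1/2$. Since
$u_1\le\mu\ub$, the assertions on $\zeta$ follow.
\end{proof}

\subsection{Two scalar equations}

We have the identities
\begin{equation}\label{ident}
S_h=1-x,\qquad N_h=1-p(x-E_h-I_h)+(1-p)\zeta,\qquad S_v=N_v-E_v-I_v .
\end{equation}
The infected compartments satisfy $\dot y=\hat Ay$, where
\[
\hat A=\begin{pmatrix}
-k_3&0&\eta_vF_h&F_h\\
\gamma_h&-k_4-\alpha_2(1-\delta)u_3&0&0\\
\eta_hF_v&F_v&-k_9-c_mu_4&0\\
0&0&\gamma_v&-\mu_v-c_mu_4
\end{pmatrix},
\]
$F_h=(1-\alpha_1u_2)a\beta_{hv}S_h/N_h$ and
$F_v=(1-\alpha_1u_2)a\beta_{vh}S_v/N_h$. By \eqref{ident}, $\hat A$ is a function
of $(x,y,\zeta,N_v,u)$. Let $A(x)$ be its value at $(x,y^e(x),0,N_v^0,0)$.

Fix $\bar x\in(x_*,1)$. For $0\le x\le\bar x$, the matrix $A(x)$ is irreducible
and Metzler. It depends smoothly on $(x,\mu,\eps)$, including at $\mu=0$ and
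$\eps=0$. The same is therefore true of its Perron root $r(x)$, which is its
simple rightmost eigenvalue. We call $(x,\mu,\eps)=(x_*,0,0)$ the \emph{base
point}, and we put $z=x-x_{sn}$.

The eigenvalue equation is $F_hF_v\mathcal G(r)=1$, and \eqref{ye} gives
$F_hF_v\mathcal G(0)=\R_0^2/\Phi(x)$. Since $\mathcal G'<0$ to the right of the
diagonal entries of $A$, we obtain
\begin{equation}\label{r}
Tr(x)=\varphi(x,\mu,\eps)\Big(\eps^2-\log\frac{\Phi(x)}{\R_{sn}^2}\Big),
\end{equation}
where $\varphi$ is smooth, positive, and equal to $1$ at the base point. In
particular, $r=O(\eps^2+z^2)$.

Fix a smooth positive function $\chi$ on $[0,\bar x]$ with $\chi(x)=x$ for
$x\ge x_*/2$. We choose the right Perron vector $v(x)$ of $A(x)$ as
\begin{equation}\label{v}
v_1=\frac{\chi}{k_3+r},\quad v_2=\frac{\gamma_hv_1}{k_4+r},\quad
v_3=\frac{F_v(\eta_hv_1+v_2)}{k_9+r},\quad v_4=\frac{\gamma_vv_3}{\mu_v+r},
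\end{equation}
so that $F_h(\eta_vv_3+v_4)=\chi$. Let $\ell(x)$ be the left Perron row vector
with $\ell v=1$. The entries of $v$ and $\ell$ lie between positive constants.
When $r=0$ and $\chi=x$, formulas \eqref{v} reduce to $\mu v=y^e$. Since
$\chi-x=O(z^2)$, we have in general
\begin{equation}\label{vye}
\mu v(x)-y^e(x)=O(\mu(\eps^2+z^2)).
\end{equation}
Define
\[
Y=\ell(x)y>0,\qquad
\Delta(t)=\ub+\sup_{[0,t]}\big(|Y-\mu|+\mu(\eps^2+z^2)\big).
\]
At $t=0$, we have $r=0$, $y=\mu v$ and $Y=\mu$.

\begin{lemma}\label{lemY}
There is $\Delta_0>0$ such that, as long as $x\le\bar x$ and $\Delta\le\Delta_0$,
\begin{align}
y/Y&=v(x)+O(\Delta),\label{dir}\\
\dot x&=\chi(x)Y-\mu x+O((Y+\mu)\Delta),\label{xdot}\\
T\dot Y/Y&=Tr(x)-bTK(Y-\mu)-\zeta-g+O(\mathrm{Err}),\label{Ydot}
\end{align}
where $\mathrm{Err}=\Delta(\Delta+\mu+\eps+|z|)+\mu(\eps^2+z^2)$.
\end{lemma}

\begin{proof}
The vector $\pi=y/Y$ is bounded, because $\pi\ge0$ and $\ell\pi=1$. Put
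$e=\pi-v(x)$, so that $\ell e=0$ and $e(0)=0$. By \eqref{vye},
\begin{equation}\label{dy}
y-y^e=(Y-\mu)v+Ye+O(\mu(\eps^2+z^2)).
\end{equation}
As $\zeta$, $N_v-N_v^0$ and $u$ are $O(\ub)$, it follows that
$\hat A-A=O(\Delta+Y|e|)$. The first equation of \eqref{model} gives
\begin{equation}\label{x1}
\dot x=\chi Y-\mu x+O(Y|e|+(Y+\mu)\Delta)=O(\Delta+Y|e|).
\end{equation}
Differentiating $Y$, we get
\begin{equation}\label{Y1}
\dot Y/Y=r+\ell(\hat A-A)\pi+\dot x\,\ell_x\pi .
\end{equation}
Consequently,
\[
\dot e=\hat A\pi-(\dot Y/Y)\pi-\dot x\,v_x=\tilde Ae+O(\Delta+Y|e|),
\qquad \tilde A=A-r\,\mathrm{Id}-v\ell .
\]
The eigenvalues of $\tilde A$ are $-1$ and the numbers $\lambda-r$, where
$\lambda\ne r$ is an eigenvalue of $A$. Thus $\tilde A$ is Hurwitz. The solution
$\Pi$ of $\tilde A^\top\Pi+\Pi\tilde A=-\mathrm{Id}$ is smooth and positive
definite on our compact parameter set. Since $Y\le\mu+\Delta$ and $\dot x$ are
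small,
\[
\frac d{dt}(e^\top\Pi e)\le-\tfrac12|e|^2+C\Delta^2 .
\]
As $\Delta$ is nondecreasing, we obtain \eqref{dir}. Then \eqref{x1} gives
\eqref{xdot}.

Now \eqref{dy} and \eqref{xdot} give $y-y^e=(Y-\mu)v+O(\mathrm{Err})$ and
$\dot x=x(Y-\mu)+O(\mathrm{Err})$. In the last two terms of \eqref{Y1}, we may
therefore use these expressions, replace $\pi$ by $v$, linearize $\hat A-A$, and
evaluate all coefficients at the base point. The total error is
$O(\mathrm{Err})$. At the base point, $N_h=2(1-p)$ and
\[
v_1+v_2=x_*\Big(\frac1{\gamma_h}+\frac1k\Big),\qquad
\frac{v_3+v_4}{N_v^0}=b\,\frac{a\beta_{vh}(\gamma_h+\eta_hk)}{\gamma_h\delta\mu_v}.
\]

For a variation $dA$ of the matrix, $\ell\,(dA)\,v$ is the variation of its
Perron root. By the eigenvalue equation, $T\ell\,(dA)\,v$ is the variation of
$\log(F_hF_v\mathcal G(0))$, where $u_3$ and $u_4$ act on the removal rates in
$\mathcal G$. The variations of $u$ and $N_v$ contribute $-g$. By \eqref{ident},
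the factor $N_h^{-2}$ contributes
\[
-\zeta-2b\Big(\frac1{\gamma_h}+\frac1k\Big)(Y-\mu),
\]
and the variation of $E_v+I_v$ in $S_v$ contributes $-(Y-\mu)(v_3+v_4)/N_v^0$.

For the last term of \eqref{Y1}, we use $\ell_xv=-\ell v_x$. At the base point,
$r_x=0$ and $F_v$ is proportional to $1/(1-px)$. Thus \eqref{v} gives
$x_*v_x=v+b\,(0,0,v_3,v_4)^\top$. Varying the two vector diagonal entries of $A$
by the same amount shows that $\ell_3v_3+\ell_4v_4=T_v/T$. Hence
$T\dot x\,\ell_xv$ contributes $-(T+bT_v)(Y-\mu)$. The coefficients of $Y-\mu$
add up to $-bTK$, which proves \eqref{Ydot}.
\end{proof}

\subsection{Scaled variables}

Set
\[
m=\frac{bT\mu}{\eps^3},\qquad M=1+\sqrt m,\qquad
\rho=\eps M=\eps+\sqrt{bT\mu/\eps},\qquad j=\frac{\ub}{\eps^2}.
\]
We define $\xi$, $w$, $Q$, $\nu$ and a new time $\tau$ by
\[
x=x_{sn}e^{\eps\xi/b},\qquad Y-\mu=\frac{\eps^3w}{bT},\qquad w=W_m(Q),\qquad
\nu=\frac\zeta{\eps^2},\qquad\frac{d\tau}{dt}=\frac{\eps^2}T\,\frac wQ .
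\]
Here $w/Q=\sqrt m$ at $Q=0$. For $|Q|\le3$, the rate $d\tau/dt$ is $O(\eps\rho)$,
and it has a positive lower bound for fixed $\eps$ and $\mu$. A prime on a
solution denotes $d/d\tau$. Let $f(\xi)=Tr(x)/\eps^2$. By \eqref{r} and the value
of $(\log\Phi)''(x_*)$,
\begin{equation}\label{f}
f(\xi)\to1-\xi^2\quad\text{in }C^2([-3,3])\quad\text{as }(\eps,\mu)\to(0,0).
\end{equation}
For small $\nu$, let $\xi_c(\nu)$ be the root of $f=\nu$ near $1$. Initially,
$(\xi,Q,\nu)=(\xi_c(0),0,0)$.

\begin{lemma}\label{lemosc}
As long as $|\xi|\le3$, $|Q|\le3$ and $\Delta\le\Delta_0$, we have
$\Delta=O(\eps^2(j+\mu+\eps\sup|w|))$ and
\begin{equation}\label{osc}
\begin{aligned}
\xi'&=Q+O(M\Delta),\\
Q'&=f(\xi)-\nu-\eps KW_m(Q)-g/\eps^2
+O\big(\eps^{-2}\Delta(\Delta+\mu+\eps)+\mu\big),
\end{aligned}
\end{equation}
with $\nu=O(j)$ and $\nu'=O(\rho j)$. If $\rho\le1$ and $j\le1$, the condition on
$\Delta$ is automatic, and both errors in \eqref{osc} are $O(\rho(\rho+j))$.
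\end{lemma}

\begin{proof}
Here $z=O(\eps)$ and $\chi(x)=x$. Differentiating \eqref{W} gives
$Q\dot Q=w\dot Y/Y$, that is, $Q'=T\dot Y/(\eps^2Y)$. The second equation is thus
\eqref{Ydot}. By Lemma~\ref{lemW}(i),
\[
(Y+\mu)\frac{dt}{d\tau}=\frac\eps b\Big(Q+\frac{2mQ}w\Big)=O(\eps M).
\]
With \eqref{xdot} and Lemma~\ref{lemg}, this gives the first equation and the
bounds on $\nu$. The last assertion follows from $w=O(M)$, $\mu=O(\eps\rho^2)$
and $\eps\le\rho$, which give $\Delta=O(\eps^2(\rho+j))$.
\end{proof}

We shall use two consequences. First, if the hypotheses of Lemma~\ref{lemosc}
hold for all time, then the disease persists, because \eqref{dir} gives
\begin{equation}\label{pers}
I_h\ge cY\ge\frac{c\,\eps^3}{bT}\big(m+W_m(-3)\big)>0 .
\end{equation}
Second, while the control is constant from the time $\tau_0$ on,
Lemma~\ref{lemg} gives
\begin{equation}\label{lag}
(g-g_u)/\eps^2=O\big(j\,e^{-c(\tau-\tau_0)/(\eps\rho)}\big).
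\end{equation}

\section{Proof of Theorem~\ref{th1}}\label{appB}

It suffices to show that every sequence of parameters with $\rho\to0$ has a
subsequence along which the assertions eventually hold. All terms $o(1)$ refer to
this subsequence. Constants may now also depend on $\iota$, on the subsequence,
and on the numbers fixed during the proof.

By Lemma~\ref{lemW}, the functions $\widetilde W=W_m/M$ are increasing, vanish at
$0$, are uniformly Lipschitz on $[-3,3]$, and satisfy
\begin{equation}\label{Wlow}
\widetilde W(Q)\ge\tfrac12\min(Q^2/2,Q)\qquad(Q\ge0).
\end{equation}
Passing to a subsequence, we assume that they converge uniformly on $[-3,3]$ to a
function $W_*$. Put
\[
\mathcal A(h)=\oint_{\mathcal C_h}W_*(Q)\,d\xi,\qquad
\Psi_*=\sup_{0<h<4/3}\frac{\mathcal A(h)}{\mathcal L(h)}>0 .
\]
The quotients are mean values, so $\Psi(m)/M\to\Psi_*$.

Let $\ub=(1\pm\iota)U$, so that $j=O(\rho)$. Put $\tilde g=g/(\rho K\eps^2)$. Then
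\[
0\le\tilde g\le\widetilde G:=\frac{\bar g}{\rho K\eps^2},\qquad
\widetilde G\to G:=(1\pm\iota)\Psi_* .
\]
By Lemma~\ref{lemosc}, as long as $|\xi|,|Q|\le3$,
\begin{equation}\label{osc2}
\xi'=Q+O(\rho^2),\qquad
Q'=f(\xi)-\nu-\rho K\big(\widetilde W(Q)+\tilde g\big)+O(\rho^2),
\end{equation}
with $\nu=O(\rho)$ and $\nu'=O(\rho^2)$. On bounded intervals of $\tau$, the
solution is within $o(1)$ of a solution of the \emph{limit system} $\xi'=Q$,
$Q'=1-\xi^2$, uniformly in the control. Define the energy
\begin{equation}\label{H}
H=\frac{Q^2}2-\int_{\xi_c(\nu)}^{\xi}\big(f(\tilde\xi)-\nu\big)\,d\tilde\xi .
\end{equation}
Then $H=Q^2/2+V_0(\xi)+o(1)$, $H(0)=0$, and
\begin{equation}\label{Hdot}
H'=-\rho K\,Q\big(\widetilde W(Q)+\tilde g\big)+O(\rho^2).
\end{equation}

\subsection{The lower bound}

Let $G=(1-\iota)\Psi_*$, and fix $h\in(0,4/3)$ with
$\mathcal A(h)>G\mathcal L(h)$. Suppose that $H=h$ and $\xi>-1$ at some time.
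During the next period of the limit orbit $\mathcal C_h$, the solution stays
within $o(1)$ of this orbit. Since $-Q\tilde g\le\widetilde G\max(-Q,0)$,
equation \eqref{Hdot} shows that the change of $H$ over this period is at most
\[
\rho K\big(G\mathcal L(h)-\mathcal A(h)+o(1)\big)<0,
\]
whatever the control. At the end of the period, the solution is thus back in the
set $\{H<h,\ \xi>-1\}$.

The solution starts in this set. It can leave it only through $H=h$, because
$H\ge4/3-o(1)$ when $\xi=-1$. Hence it is always either in this set or within
$o(1)$ of $\mathcal C_h$. In particular, $|\xi|,|Q|<3$ for all time, and
\eqref{pers} proves (i).

\subsection{Construction of the control}

Let $G=(1+\iota)\Psi_*$. Then
\begin{equation}\label{gain}
G\mathcal L(h)-\mathcal A(h)\ge\iota\Psi_*\mathcal L(h)\qquad(0<h\le4/3),
\end{equation}
where the case $h=4/3$ follows by continuity. Note that $\mathcal L(4/3)=3$.

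For small $d>0$ and $|h-4/3|\le3d^3$, the part of the curve $Q^2/2+V_0=h$ in
$\xi\ge-1+d$ is an arc. The limit system runs through it in a time bounded in
terms of $d$. As $d\to0$, the integral of $-(W_*(Q)+G\mathbf 1_{Q<0})\,d\xi$
along this arc tends to $3G-\mathcal A(4/3)\ge3\iota\Psi_*$, uniformly in these
$h$. We fix $d\le1/10$ so small that
\begin{equation}\label{d}
\text{these integrals are at least }2\iota\Psi_*,\qquad
4d^2+2dG\le\iota\Psi_*/2 .
\end{equation}

By \eqref{lag}, on any interval where the control is on (respectively off), the
integral of $|\tilde g-\widetilde G|$ (respectively $|\tilde g|$) with respect to
$\tau$ is $O(\eps\rho)$. In the integral of \eqref{Hdot}, we may therefore
replace $\tilde g$ by $\widetilde G$ or $0$, with an error $O(\rho^2)$ for each
such interval.

\paragraph{Step 1: increasing the energy in the well.}
Suppose that $\xi>-1$ and $0<H\le4/3-d^3$ at the time $\tau_0$. Consider the
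reference solution of $\xi'=Q$, $Q'=f(\xi)-\nu(\tau_0)$ through the current
point. By \eqref{f}, it is periodic, with a uniformly bounded period. For one
period, let the control be on when the reference solution has $Q<0$, and off
otherwise. This uses at most three intervals.

By Gronwall's inequality, the true solution stays within $O(\rho)$ of the
reference solution. So $H$ changes by
\[
\rho K\big(\widetilde G\widetilde{\mathcal L}-\widetilde{\mathcal A}\big)+O(\rho^2),
\]
where $\widetilde{\mathcal L}\ge c\sqrt{H(\tau_0)}$ is the width of the reference
orbit, and $\widetilde{\mathcal A}=\oint\widetilde W\,d\xi$ along it. We have
$\widetilde{\mathcal A}/\widetilde{\mathcal L}\le\Psi_*+o(1)$ uniformly. Indeed,
this quotient is $O(\sqrt{H(\tau_0)})$, which settles small energies, and for the
other energies it differs by $o(1)$ from $\mathcal A/\mathcal L$ at the level
$H(\tau_0)$. Thus $H$ increases by at least $c\rho\sqrt{H(\tau_0)}-C\rho^2$.

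Consequently, there is a constant $C_1$ such that, if $H(\tau_0)\ge C_1\rho^2$,
the increase is at least $\rho^2$. It is always $O(\rho)$.

\paragraph{Step 2: leaving the equilibrium.}
Starting at $\tau=0$, let the control be on for a time $\pi/\sqrt2$ and then off
for a time $\pi/\sqrt2$. Repeat this $n$ times, where $n$ is fixed. By
\eqref{osc2}, $(\xi-\xi_c(0),Q)/\rho$ converges to the solution $(X,X')$ of
\[
X''+2X=-KG\,\mathbf 1_{\rm on},\qquad X(0)=X'(0)=0 .
\]
After $n$ periods, $X=nKG$ and $X'=0$. Hence $H=(n^2K^2G^2+o(1))\rho^2$. We
choose $n$ with $n^2K^2G^2>C_1$.

Finitely many applications of Step~1 now give $H=4/3-d^3+O(\rho)$, with $\xi>-1$.
We call a crossing of the line $\xi=-1+d$ with $Q<0$ an \emph{entry}. Since
$V_0(-1\pm d)=4/3-d^2\pm d^3/3$, the orbit $\mathcal C_{4/3-d^3}$ crosses this
line transversally. With the control off, we therefore reach an entry in bounded
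time, still with $H=4/3-d^3+O(\rho)$.

\paragraph{Step 3: passing the saddle.}
Consider an entry with $|H-4/3|\le2d^3$, and count $\tau$ from this moment. Let
$\Sigma$ be the strip $|\xi+1|\le d$, and let $\tau_\rho=3\log(1/\rho)$. While
the solution is in $\Sigma$ and $\tau\le\tau_\rho$, the energy changes by $o(1)$.
Hence $|Q|\le2d$ there, and $|Q|\ge d$ on the boundary of $\Sigma$.

We claim that at least one of the two constant controls, on and off, makes the
solution leave $\Sigma$ before $\tau_\rho$. Suppose not. Regard each of the two
solutions as a function of its own time $\tau$, and put
$X=\xi^{\rm off}-\xi^{\rm on}$ and $Z=Q^{\rm off}-Q^{\rm on}$. Then
$X(0)=Z(0)=0$, and \eqref{osc2} and \eqref{lag} give
\begin{align*}
X'&=Z+O(\rho^2),\\
Z'&=\phi(\tau)X+O(\rho)Z+\rho K\widetilde G
+O\big(\rho e^{-c\tau/(\eps\rho)}+\rho^2(1+\tau)\big).
\end{align*}
Here $\phi(\tau)\in[1,3]$ is a mean value of $df/d\xi$ on $\Sigma$. On $[0,1]$,
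$(X,Z)$ is within $o(\rho)$ of the solution of the cooperative system $X'=Z$,
$Z'=\phi X+\rho KG$. Thus $X(1)$ and $Z(1)$ exceed $\rho KG/3$. On
$[1,\tau_\rho]$, the equations show that neither variable can decrease to
$\rho KG/3$, and that $(X+Z)'\ge(X+Z)/2$. So $X+Z\ge c\rho^{-1/2}$ at
$\tau_\rho$. This contradicts the boundedness of $X$ and $Z$, and proves the
claim.

We use the control given by the claim until the solution leaves $\Sigma$. Let
$\xi_s$ be the zero of $f$ near $-1$. As $(\xi-\xi_s)f(\xi)\ge0$ in $\Sigma$,
\[
\big((\xi-\xi_s)Q\big)'\ge Q^2-C\rho .
\]
So $\int Q^2d\tau\le4d^2+o(1)$ during the passage. Also
$0\le Q\widetilde W(Q)\le Q^2$ for $|Q|\le1$, and
$|\int Q\tilde g\,d\tau|\le2dG+o(1)$, because the control is constant. By
\eqref{Hdot} and \eqref{d}, the passage changes $H$ by at most
$\rho K(\iota\Psi_*/2+o(1))$ in absolute value.

If the solution leaves $\Sigma$ on the left, we go to Step~4. If it leaves on the
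right, it then follows one of the arcs in \eqref{d}, up to $o(1)$. We keep the
control off until the limit solution turns, and then on until the next entry. By
\eqref{Hdot} and \eqref{d}, this increases $H$ by at least
$\rho K(2\iota\Psi_*-o(1))$.

Between two consecutive entries, the energy has thus increased by at least
$\rho K\iota\Psi_*$, and by at most $O(\rho)$. We repeat the procedure. After
finitely many repetitions, either the solution has left $\Sigma$ on the left, or
it makes an entry with $4/3+d^3\le H\le4/3+2d^3$. In the second case, the limit
solution crosses $\Sigma$ in bounded time, and so does the true solution with the
control off. In both cases we reach, at a finite time $t_1$, a point with
\[
\xi=-1-d,\qquad -2d\le Q\le-d .
\]
Up to this time we have always had $|\xi|,|Q|<3$.

\paragraph{Step 4: extinction.}
The control is off for $t\ge t_1$. Let $x_1$ and $Y_1$ be the values of $x$ and
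$Y$ at $t_1$. By Lemma~\ref{lemW}(i),
\[
\frac{\mu-Y_1}\mu=\frac{|w|}m\ge\frac dM,\qquad \mu-Y_1=O(\rho\eps^2).
\]
For $0\le x\le x_1$, we have $|z|\ge c\eps$. The function $\Phi$ decreases on
this interval, so $\log(\Phi/\R_{sn}^2)\ge(1+d)\eps^2$ there. Since
$\Phi''\ge c$, we also have $\log(\Phi/\R_{sn}^2)\ge cz^2$. Hence \eqref{r} gives
$r(x)\le-cz^2$ on $[0,x_1]$.

While $x\le x_1$ and $Y\le Y_1$, we have $\Delta=O(\mu+\rho\eps^2)=O(\eps\rho^2)$,
so Lemma~\ref{lemY} applies. For $x_*/2\le x\le x_1$, it gives
\[
\dot x\le-\frac{x_*d\mu}{2M}+O(\mu\eps\rho^2)\le-\frac{x_*d\mu}{4M},
\]
because $M\eps\rho^2=\rho^3\to0$. For $Y=Y_1$, it gives
\[
T\dot Y/Y\le-cz^2+O\big(\rho\eps^2+\eps\rho^2|z|+\mu z^2\big)<0 .
\]
Therefore the inequalities $x\le x_1$ and $Y\le Y_1$ hold for all $t\ge t_1$.
Moreover, $x$ reaches $x_*/2$ in finite time and never exceeds this value again.
From then on, \eqref{Ydot} gives $\dot Y/Y=r(x)+o(1)\le-c$. Thus $Y$ and $y$ tend
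to zero exponentially. This proves (ii). \qed

\section{Proof of Theorem~\ref{th2}}\label{appC}

\paragraph{(i)} Constants may depend on $C_0$, and $o(1)$ refers to
$(\eps,\mu)\to(0,0)$. Since $\eps\le C_0\mu$, we have $m\to\infty$, and the
number $\Theta=\eps K\sqrt m=K\sqrt{bT\mu/\eps}$ is bounded away from zero. Put
$X=\xi-\xi_c(0)$ and $Z=\Theta Q$. Consider the function
\[
\mathcal V=(1+\Theta^{-2})X^2+\tfrac12Q^2+\tfrac12(X+Q/\Theta)^2
\]
and, for small $d>0$, the set $\Omega=\{\mathcal V\le d^2,\ |Z|\le3d\}$. It
contains the initial point. Let $j\le d^2$.

While the solution is in $\Omega$, we have $|X|\le d$ and $|Q|\le2d$.
Lemma~\ref{lemW}(iii) gives $\eps KW_m(Q)=Z(1+o(1))$. Hence $\Delta=O(\eps^2)$
and $\Theta M\Delta=O(\eps^3m)=O(\mu)$. By Lemma~\ref{lemosc} and \eqref{f},
\[
\Theta X'=Z+e_1,\qquad Q'=-2X-Z+e_2,\qquad |e_1|+|e_2|\le Cd^2+o(1),
\]
where $C$ does not depend on $d$. A direct computation gives
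\[
\Theta\mathcal V'=-2X^2-Z^2+O\big((|X|+|Z|)(|e_1|+|e_2|)\big).
\]
On $\mathcal V=d^2$, we have $|X|+|Z|\ge cd$. So $\mathcal V'<0$ there, if we
choose first $d$ and then $\eps_0$ small enough. On $|Z|=3d$, we have
$(\operatorname{sign}Z)\,Q'\le-d+|e_2|<0$. The solution therefore stays in
$\Omega$ for every control, and \eqref{pers} proves (i) with $c_0=d^2$.

\paragraph{(ii)} We first treat the case where $\rho$ and $j$ are at most a small
constant $\rho_0$. Let $u$ be constant. Define $H$ by \eqref{H}, with $\nu$
replaced by $\nu+g_u/\eps^2=O(j)$. Then $H(0)=O(j^2)$. Lemma~\ref{lemosc} and
\eqref{lag} give
\[
H'=-\rho KQ\widetilde W(Q)+O\big(\rho(\rho+j)+j\,e^{-c\tau/(\eps\rho)}\big),
\qquad \widetilde W=W_m/M .
\]
Suppose that $H=1$ and $\xi>-1$ at some time. During the next period of
$\mathcal C_1$, the solution is as close as we wish to this limit orbit, if
$\rho_0$ is small. By \eqref{Wlow} and $Q\widetilde W(Q)\ge0$, the integral of
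$Q\widetilde W(Q)$ over this period is at least a constant $c>0$. The change of
$H$ is therefore at most $-c\rho+C\rho(\rho+j)$, which is negative for small
$\rho_0$. As in the proof of Theorem~\ref{th1}(i), we conclude that
$|\xi|,|Q|<3$ for all time, and \eqref{pers} gives persistence.

Finally, if $\rho>\rho_0$ and $\eps\le\rho_0/2$, then $\eps\le4bT\mu/\rho_0^2$,
and part (i) applies. Taking the smaller values of $c_0$ and $\eps_0$ from the
two cases completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AKT15}
{\sc H.~Abboubakar, J.~C. Kamgang, and D.~Tieudjo}, {\em Backward bifurcation and
control in transmission dynamics of arboviral diseases}, arXiv:1509.04919 (2015).

\bibitem{AKT}
{\sc H.~Abboubakar, J.~C. Kamgang, and D.~Tieudjo}, {\em Bifurcation thresholds
and optimal control in transmission dynamics of arboviral diseases},
arXiv:1601.02510 (2016).

\bibitem{AMF}
{\sc A.~R. Akhmetzhanov, A.~A. Melikyan, and A.~L. Fradkov}, {\em Optimality of
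the speed-gradient method in the problem of controlled escape from a potential
well} (in Russian), 2007, \url{https://www.ipme.ru/ipme/labs/ccs/alf/amf.pdf}.

\bibitem{AF}
{\sc K.~J. {\AA}str\"om and K.~Furuta}, {\em Swinging up a pendulum by energy
control}, Automatica, 36 (2000), pp.~287--295.

\bibitem{BGLC}
{\sc K.~W. Blayneh, A.~B. Gumel, S.~Lenhart, and T.~Clayton}, {\em Backward
bifurcation and optimal control in transmission dynamics of West Nile virus},
Bull. Math. Biol., 72 (2010), pp.~1006--1028.

\bibitem{CK}
{\sc F.~Colonius and W.~Kliemann}, {\em Controllability and stabilization of
one-dimensional systems near bifurcation points}, Systems Control Lett., 24
(1995), pp.~87--95.

\bibitem{GGA}
{\sc S.~M. Garba, A.~B. Gumel, and M.~R. Abu Bakar}, {\em Backward bifurcations
in dengue transmission dynamics}, Math. Biosci., 215 (2008), pp.~11--25.

\bibitem{GH}
{\sc J.~Guckenheimer and P.~Holmes}, {\em Nonlinear Oscillations, Dynamical
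Systems, and Bifurcations of Vector Fields}, Springer, New York, 1983.

\bibitem{Hackl}
{\sc G.~H\"ackl}, {\em Controllability near a Takens--Bogdanov-bifurcation}, in
Proceedings of MTNS~'93, vol.~2, Akademie-Verlag, Berlin, 1994, pp.~193--196.

\bibitem{JQWZ}
{\sc J.~Jiang, Z.~Qiu, J.~Wu, and H.~Zhu}, {\em Threshold conditions for West
Nile virus outbreaks}, Bull. Math. Biol., 71 (2009), pp.~627--647.

\bibitem{KDM}
{\sc M.~Khasin, M.~I. Dykman, and B.~Meerson}, {\em Speeding up disease
extinction with a limited amount of vaccine}, Phys. Rev. E, 81 (2010), 051925.

\bibitem{NNV}
{\sc G.~Nadin, D.~Nahmani, and N.~Vauchelet}, {\em Optimal Dirac controls for
time-periodic bistable ODEs, application to population replacement},
arXiv:2601.08630 (2026).

\bibitem{OP}
{\sc G.~L. Oppo and A.~Politi}, {\em Toda potential in laser equations},
Z. Phys. B, 59 (1985), pp.~111--115.

\bibitem{SABGD}
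{\sc A.~Schaberger, M.~Actis, J.~C. Bossio, A.~H. Gonz\'alez, and A.~D'Jorge},
{\em Mathematical modeling and control of tuberculosis: Backward and Hopf
bifurcations under case-finding and case-holding interventions},
arXiv:2608.10134 (2026).

\bibitem{Smith}
{\sc H.~L. Smith}, {\em Monotone Dynamical Systems}, American Mathematical
Society, Providence, 1995.

\end{thebibliography}
\end{document}
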